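# Best Subset Selection on Wide Gaussian Designs: Exact Asymptotics and the Reach of Incremental Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least squares with fixed $\ell_0$, $\ell_1$ and $\ell_2$ penalties on an i.i.d. Gaussian design with $p/n\to\infty$ and $\log p=o(n)$. The signal has $O(n/\log(p/n))$ bounded coefficients and the signal-to-noise ratio is fixed. We show that the normalized global optimum converges to a one-dimensional variational formula, and we characterize when the normalized duality gap vanishes.

We then give a linear-time incremental algorithm. Outside an explicit hard phase it comes within any fixed factor $1+\xi$ of the optimum with high probability, whatever the duality gap. The hard phase is absent whenever a scalar equation, which does not involve the penalties, has a unique solution. For a random support and all but countably many noise levels, the value the algorithm guarantees is asymptotically optimal among incremental methods that activate $n(p/n)^{o(1)}$ features, even if they solve their subproblems exactly. The formula and both algorithmic results also cover SCAD, MCP and bridge penalties.

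## 1 Introduction

Given a design $X\in\mathbb R^{n\times p}$ with columns $x_j$ and a response $y$, we consider

$$
\min_{\beta\in\mathbb R^p}P(\beta)=f(\beta)+\sum_{j=1}^p\rho(\beta_j),\qquad f(\beta)=\tfrac12\|y-X\beta\|^2. \tag{1}
$$

Our main case is generalized best subset selection,

$$
\rho(c)=\lambda_0\mathbf 1\{c\ne0\}+\lambda_1|c|+\lambda_2c^2,\qquad \lambda_0>0,\quad \lambda_1,\lambda_2\ge0. \tag{2}
$$

The two shrinkage terms limit overfitting when the signal-to-noise ratio (SNR) is low (Mazumder et al., 2023).

Subset selection is NP-hard (Natarajan, 1995). In practice it is attacked by mixed integer optimization (Bertsimas et al., 2016) or by coordinate descent with swaps (Hazimeh and Mazumder, 2020). Strong signals permit exact solutions in polynomial time (Pilanci et al., 2015; Zhu et al., 2020). For $K$-sparse ridge regression on Gaussian designs, a semidefinite relaxation has vanishing gap when $n\gg K^2\log p$ (Cifuentes and Li, 2026). For general designs there are data-dependent approximation ratios (Xie and Deng, 2020; Yi and Li, 2026) and conditional lower bounds (Lin et al., 2026). These results do not determine the optimum at the critical sample size $n\asymp K\log(p/K)$ with constant SNR.

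Ren, Fang and Li (2022) derived the dual of (1)–(2) and proposed a primal-dual method that grows an active set from the features most correlated with the dual variable; see also Ren and Qian (2024). Their polynomial complexity bound relies on strong duality. We ask whether an incremental method can reach the global optimum when strong duality fails.

We answer this asymptotically for the Gaussian model of Section 2.1. There are three contributions.

1. We find the limits of the primal and dual optima. Under a nondegeneracy condition we also find the estimation error and the number of false discoveries of the best subset (Theorems 2.1–2.3).
2. We give a linear-time approximation scheme outside an explicit hard phase (Theorem 4.2). It does not need the signal to be recoverable or the duality gap to be small.
3. For random supports and generic noise levels, we prove that no incremental method with a moderate active set does better (Theorem 4.3). The proof uses no complexity assumption.

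Section 2 develops the primal and dual limits. Section 3 presents the algorithm and Section 4 analyzes it. Examples, discussion and conclusions are in Sections 5–7, and proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the $\ell_2$ norm and $P^*=\inf P$. The vector $\beta_J$ agrees with $\beta$ on $J$ and is zero elsewhere, and $X_J$ is the submatrix with columns in $J$. "With high probability" (whp) means with probability tending to one. Random $o(\cdot)$ terms and limits are in probability.

## 2 Duality Theory on Gaussian Designs

### 2.1 The Limiting Optimum

Let $n\to\infty$ with

$$
\Lambda=\log(p/n)\to\infty,\qquad \Lambda=o(n),\qquad k=\frac{n}{2\Lambda}.
$$

The entries of $X$ are independent $N(0,1/n)$. The response is

$$
y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N\big(0,\sigma^2\tfrac kn I\big),
$$

where $\varepsilon$ is independent of $X$ and $\sigma>0$ is fixed. The signal $\beta^*$ has support $S$ and uniformly bounded entries. The measures $k^{-1}\sum_{j\in S}\delta_{\beta_j^*}$ converge weakly to a finite measure $\pi$, possibly zero. Thus $|S|=O(k)$, and the limiting SNR is $\sigma^{-2}\int b^2d\pi$. Features outside $S$ are called *null*. This model is assumed throughout.

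**Definition 2.1.** An even function $\rho$ is *admissible* if $\rho(0)=0$, the function $g(v)=\rho(\sqrt v)$ is concave on $[0,\infty)$, and $\rho(c)\ge c_0\min\{|c|,1\}$ for some $c_0>0$.

Such a penalty is nondecreasing in $|c|$ and continuous away from zero. Examples are (2), the Lasso, SCAD, MCP and $|c|^q$ for $0<q<1$, each with an optional ridge term. We always take $\rho$ fixed and admissible.

For $t\ge1$ define

$$
e_t(b)=\min_c\Big\{\rho(c)+\frac{(b-c)^2}{2t}\Big\},\qquad
\tau(t)=\inf_{c>0}\Big\{\frac{t\rho(c)}c+\frac c2\Big\},\qquad
U(t)=\int_1^t\frac{\tau(u)^2}{2u^2}\,du .
$$

Let $T_t(b)$ be the minimizer of smallest magnitude in $e_t(b)$, applied to vectors coordinatewise. It lies between $0$ and $b$, and it vanishes exactly when $|b|\le\tau(t)$. For (2),

$$
\tau(t)=t\lambda_1+\sqrt{2t\lambda_0(1+2t\lambda_2)},\qquad\text{attained at }\ c_t=\sqrt{\frac{2t\lambda_0}{1+2t\lambda_2}} .
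$$

**Theorem 2.1.** *For every admissible penalty,*

$$
\frac{P^*}{k}\to\mathcal P:=\min_{t\ge1}\Phi(t),\qquad \Phi(t)=\frac{\sigma^2}{2t}+\int e_t\,d\pi+U(t).
$$

The case $t=1$ is denoising on the true support. A minimizer $t>1$ means that the optimum also uses null features to fit the residual.

### 2.2 Strong Duality

Take (2) with $\lambda_2>0$, and let $\rho^*$ be the convex conjugate of $\rho$. The dual of Ren et al. (2022) is

$$
D^*=\max_\alpha\Big\{-\tfrac12\|\alpha\|^2-y^\top\alpha-\sum_j\rho^*(x_j^\top\alpha)\Big\}.
$$

Put $\tau_D=\lambda_1+2\sqrt{\lambda_0\lambda_2}$ and $c_D=\sqrt{\lambda_0/\lambda_2}$. The convex envelope $\bar\rho$ of $\rho$ equals $\tau_D|c|$ for $|c|\le c_D$ and $\rho(c)$ otherwise. Define $\bar e_t$ and $\bar T_t$ from $\bar\rho$.

**Theorem 2.2.** *For (2) with $\lambda_2>0$,*

$$
\frac{D^*}{k}\to\mathcal D:=\min_{t\ge1}\Big\{\frac{\sigma^2}{2t}+\int\bar e_t\,d\pi+\frac{(t-1)\tau_D^2}{2}\Big\}.
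$$

*Moreover, $\mathcal D=\mathcal P$ if and only if*

$$
\pi\{\tau_D<|b|<\tau_D+c_D\}=0\quad\text{and}\quad \sigma^2+\int(b-T_1(b))^2d\pi\le\tau_D^2 .
$$

If either condition fails, the duality gap is a constant fraction of the optimum. In particular, the minimax equality is not automatic for the squared loss, contrary to Remark 2.1 of Ren et al. (2022).

### 2.3 Properties of the Best Subset

**Theorem 2.3.** *Take (2) with $\lambda_2>0$. Suppose that $\Phi$ has a unique minimizer $t_*$ and that $\pi\{|b|=\tau(t_*)\}=0$. Every estimator with $P(\hat\beta)\le P^*+o(k)$ satisfies $\|\hat\beta_S-T_{t_*}(\beta^*)\|^2=o(k)$ and*

$$
\frac{\|\hat\beta_{S^c}\|_0}{k}\to\int_1^{t_*}\frac{\tau(u)}{u\,c_u}\,du,\qquad
\frac{\|\hat\beta_{S^c}\|^2}{k}\to\int_1^{t_*}\frac{\tau(u)\,c_u}{u}\,du .
$$

Under these conditions, all near-minimizers have the same limiting estimation error and number of false discoveries as the exact best subset.

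## 3 Algorithm

The algorithm uses only $X$, $y$, $\rho$ and an accuracy parameter $\delta$ with $1/\delta\in\mathbb N$. Let $\mathcal G=\{\delta,2\delta,\dots,1/\delta\}$ and $h=\lceil\delta k\rceil$.

### 3.1 Primal-dual Updating by Gain Ratio

The inner solver adds the features most correlated with the dual variable. It chooses their magnitude to maximize the loss removed per unit of penalty, and never refits them.

> **Algorithm 1 (inner solver).** Input: a starting vector $\beta$.
>
> 1. Set $\alpha=X\beta-y$. Among the features with $\beta_j=0$, select the $h$ with largest $|x_j^\top\alpha|$; return $\beta$ if fewer remain. Put $d_j=-\operatorname{sign}(x_j^\top\alpha)$ on the selected features and $d_j=0$ elsewhere.
> 2. Choose $c\in\mathcal G$ to maximize $\dfrac{f(\beta)-f(\beta+cd)}{h\rho(c)}$.
> 3. If this ratio is at most $1$, return $\beta$. Otherwise replace $\beta$ by $\beta+cd$ and repeat.

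To interpret Step 2 for the penalty (2), take one unit-norm feature with correlation $\tau(t)$. The ratio is maximized by $c_t=(\tau(t)-t\lambda_1)/(1+2t\lambda_2)$. This is the coordinate update for the penalty $t\rho$, in which all three hyper-parameters are inflated until the feature is just at threshold.

### 3.2 Active Incremental Strategy for the Signal

The detectable signal is extracted before any noise is fitted.

> **Algorithm 2 (outer loop).**
>
> 1. Set $\tilde\beta=0$ and $\mathcal A=\emptyset$. Make $1/\delta$ passes. In each pass compute $\alpha=X\tilde\beta-y$. Then, for every $j\notin\mathcal A$ with $|x_j^\top\alpha|>(1+\delta)\|\alpha\|/\sqrt k$, add $j$ to $\mathcal A$ and set $\tilde\beta_j=-x_j^\top\alpha$.
> 2. For each $t\in\mathcal G$ with $t\ge1$, run Algorithm 1 from $T_t(\tilde\beta)$.
> 3. Return the result with the smallest objective.

## 4 Algorithm Analysis

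### 4.1 Analysis of the Inner Solver

Define

$$
V(s)=\min_{t\ge1}\Big\{\frac s{2t}+U(t)\Big\}. \tag{3}
$$

**Theorem 4.1.** *Fix $C,\xi>0$ and a sufficiently small $\delta$. Whp, simultaneously for all starting vectors with $\|\beta\|_0\le Ck$ and $s=\|y-X\beta\|^2/k\le C$, Algorithm 1 stops after $O(1)$ iterations at a vector $\beta'$ with*

$$
P(\beta')\le\sum_j\rho(\beta_j)+kV(s)+\xi k .
$$

Lemma A.3 shows that, starting from a fit on $S$, exhaustive search over the null features can do no better.

### 4.2 Outer Loop Analysis

If the signal coefficients with $b^2\le\theta$ are left unfitted and the others are removed, the residual level is

$$
M(\theta)=\sigma^2+\int b^2\,\mathbf 1\{b^2\le\theta\}\,d\pi .
$$

This function is bounded and nondecreasing, so it has a largest fixed point $\theta_\star$. Define $\Phi_\theta$ like $\Phi$, but with $e_t(b)$ replaced by $b^2/(2t)$ whenever $b^2\le\theta$. Put

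$$
\mathcal P_\theta=\min_{t\ge1}\Phi_\theta(t),\qquad \mathcal P_{\rm inc}=\mathcal P_{\theta_\star}.
$$

Then $\mathcal P_\theta$ is nondecreasing in $\theta$, and $\mathcal P_0=\mathcal P>0$. The *hard phase* is the set of parameters for which $\mathcal P_{\rm inc}>\mathcal P$.

**Theorem 4.2.** *Fix $\xi>0$ and a sufficiently small $\delta$. Whp, Algorithm 2 uses $O(np)$ arithmetic operations and scalar evaluations of $\rho$ and $T_t$, and returns $\hat\beta$ with*

$$
P(\hat\beta)\le k(\mathcal P_{\rm inc}+\xi).
$$

*If $M$ has only one fixed point, then $\mathcal P_{\rm inc}=\mathcal P$ for every admissible penalty.*

With Theorem 2.1, this gives a linear-time approximation scheme outside the hard phase. The constant in the running time depends on $\delta,\rho,\sigma$ and $\pi$.

### 4.3 Limits of Incremental Methods

**Definition 4.1.** An *incremental method* of order $\kappa$ and budget $W$ starts with an empty active set. At each step it chooses an arbitrary measurable score $\phi(J,X_J)$. This choice may depend on $y$, an independent random seed, and the indices and columns activated in earlier steps. The method activates the highest-scoring nonempty set $J$ of at most $\kappa$ inactive features, with ties broken in a fixed order. It stops before the active set exceeds size $W$, and may output any vector supported on that set.

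Computation is unrestricted. The class contains the feature-adding loop of Ren et al. (2022) with any subproblem solver. It also contains forward stepwise selection, iterative hard thresholding, coordinate descent and $\kappa$-swap search, started from zero, as long as they use at most $W$ features in total. By activating features one at a time in order of correlation, Algorithm 2 can be run whp with order $1$ and budget $O(k)$.

Call $(\sigma,\pi)$ *regular* if $M(\theta)>\theta$ along some sequence $\theta\uparrow\theta_\star$.

**Theorem 4.3.** *Place the signal coefficients in uniformly random positions, independently of $X$ and $\varepsilon$. Let $0\le\nu<1$ and $0\le\theta<(1-\nu)M(\theta)$. For every $\xi>0$, the output of any incremental method of order $o(k)$ and budget $n(p/n)^\nu$ satisfies whp*

$$
P(\hat\beta)\ge k(\mathcal P_\theta-\xi).
$$

*If $(\sigma,\pi)$ is regular, then for every $\xi>0$ there is $\nu>0$ for which this holds with $\mathcal P_{\rm inc}$ in place of $\mathcal P_\theta$. For each $\pi$, regularity fails for at most countably many $\sigma$.*

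## 5 Examples

Write $K=|S|$ and let $\mu=\lim 2K\Lambda/n$ be the mass of $\pi$.

**Pure noise.** If $\pi=0$, then $M$ is constant and $\mathcal P_{\rm inc}=\mathcal P=V(\sigma^2)$. For (2) with $\lambda_2>0$, the limiting duality gap is positive exactly when $\sigma>\tau_D$.

**Uniform coefficients.** Let $\pi$ be $\mu$ times the uniform law on $[-1,1]$, with $0<\mu\le2$. Then $M(\theta)=\sigma^2+\frac\mu3\min\{\theta,1\}^{3/2}$, and $\theta-M(\theta)$ is strictly increasing. So when $n\ge K\Lambda$, Algorithm 2 is near-optimal at every noise level and for all hyper-parameters. The limiting duality gap is nevertheless positive whenever $\tau_D<1$.

**Equal coefficients.** Let $\pi=\mu\delta_b$, $\lambda_1=\lambda_2=0$ and $2\lambda_0\le\sigma^2$. Here $U(t)=\lambda_0\log t$, and

$$
\mathcal P=\lambda_0\Big(1+\log\frac{\sigma^2}{2\lambda_0}+\min\{\mu,\log(1+\mathrm{SNR})\}\Big).
$$

If $b^2>\sigma^2+\mu b^2$, then $\mathcal P_{\rm inc}=\mathcal P$. Otherwise $\mathcal P_{\rm inc}$ is obtained by replacing the minimum with $\log(1+\mathrm{SNR})$. Up to its boundary, the hard phase is

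$$
\frac{2K\Lambda}{\log(1+\mathrm{SNR})}<n<2K\Lambda\Big(1+\frac1{\mathrm{SNR}}\Big).
$$

The left endpoint is the all-or-nothing threshold of Reeves et al. (2019). At high SNR, this is the window that Gamarnik and Zadik (2022) conjecture to be hard for recovery.

## 6 Discussion

### 6.1 Additional Remarks

**Role of concavity.** Each null feature carries about $\Lambda$ nats of choice. A greedy method spends this amount at once, whereas exhaustive search can save it from the large coefficients and spend it on smaller ones. Concavity of $\rho(\sqrt v)$ makes such saving useless. This is Step 4 of Lemma A.3.

**Scope.** The results are asymptotic and concern the squared loss with independent Gaussian features. The algorithm gives neither the exact minimizer nor a certificate of optimality. Theorem 4.3 is not a lower bound for all polynomial-time algorithms. It excludes methods whose scores depend on aggregates of the inactive features, such as dense iterates or a screening radius computed from the full duality gap.

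### 6.2 Comparisons

The closest algorithmic result is that of Venkataramanan et al. (2014), who show that a greedy encoder for sparse regression codes attains the Gaussian rate-distortion function. This is essentially our case $\pi=0$ and $\lambda_1=\lambda_2=0$. Theorems 2.1 and 4.2 allow a signal and any admissible penalty, where the whole profile of coefficient magnitudes matters.

Our lower bound on $P^*$ combines the prefix counting of the generalized random energy model (Derrida, 1985) with the sorted blocks of Candès et al. (2006). Addario-Berry and Maillard (2020) prove an analogous optimality of greedy search, under a concavity condition, in the continuous random energy model.

Step 1 of Algorithm 2 is successive cancellation, as in Donoho et al. (2012) and Joseph and Barron (2014). Takeuchi (2024) derives related recursions for message passing at sublinear sparsity. Existing evidence for hardness of recovery includes overlap gaps (Gamarnik and Zadik, 2022) and low-degree bounds (Bandeira et al., 2022). Theorem 4.3 concerns a different class of methods and gives the exact objective value for general signal profiles. Its deletion argument borrows from stable sample compression (Bousquet et al., 2020).

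## 7 Conclusion

On wide Gaussian designs at the critical sample size, the optimum of generalized best subset selection has an explicit limit. Outside a hard phase, a linear-time incremental method approaches it even when strong duality fails. For regular parameters and random supports, the only obstacle for incremental methods is signal that is worth fitting but too weak to be found by successive cancellation.

## References

- Addario-Berry, Maillard (2020). The algorithmic hardness threshold for continuous random energy models. *Math. Stat. Learn.*
- Bandeira, El Alaoui, Hopkins, Schramm, Wein, Zadik (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS.*
- Bertsimas, King, Mazumder (2016). Best subset selection via a modern optimization lens. *Ann. Statist.*
- Bousquet, Hanneke, Moran, Zhivotovskiy (2020). Proper learning, Helly number, and an optimal SVM bound. *COLT.*
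- Candès, Romberg, Tao (2006). Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*
- Cifuentes, Li (2026). Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces.*
- Derrida (1985). A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.*
- Donoho, Tsaig, Drori, Starck (2012). Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. *IEEE Trans. Inf. Theory.*
- Gamarnik, Zadik (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.*
- Hazimeh, Mazumder (2020). Fast best subset selection. *Oper. Res.*
- Joseph, Barron (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inf. Theory.*
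- Lin, Mirrokni, Woodruff (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.
- Litvak, Pajor, Rudelson, Tomczak-Jaegermann (2005). Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*
- Mazumder, Radchenko, Dedieu (2023). Subset selection with shrinkage. *Oper. Res.*
- Natarajan (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.*
- Pilanci, Wainwright, El Ghaoui (2015). Sparse learning via Boolean relaxations. *Math. Program.*
- Reeves, Xu, Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT.*
- Ren, Fang, Li (2022). Best subset selection with efficient primal-dual algorithm. arXiv:2207.02058.
- Ren, Qian (2024). Dynamic incremental optimization for best subset selection. arXiv:2402.02322.
- Takeuchi (2024). Generalized approximate message-passing for compressed sensing with sublinear sparsity. Preprint.
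- Venkataramanan, Sarkar, Tatikonda (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inf. Theory.*
- Xie, Deng (2020). Scalable algorithms for the sparse ridge regression. *SIAM J. Optim.*
- Yi, Li (2026). Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738.
- Zhu, Wen, Zhu, Zhang, Wang (2020). A polynomial algorithm for best-subset selection problem. *PNAS.*

## Appendix A: Proofs of Theorems 2.1–2.3

### A.1 Preliminary Lemmas

Put

$$
R(a)=\sup_{c>0}\frac{ac-c^2/2}{\rho(c)},\qquad \mathsf t(s)=\max\{1,R(\sqrt s)\}.
$$

**Lemma A.1.**

(a) *The function $\tau$ is positive, continuous and strictly increasing. Both $\tau$ and $U$ tend to infinity.*

(b) *The unique minimizer in (3) is $\mathsf t(s)$. The function $V$ is concave with $V(0)=0$, and $V'=1/(2\mathsf t)$ is Lipschitz on bounded intervals.*

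(c) *For all $c,s\ge0$, we have $V'(s)(2c\sqrt s-c^2)\le\rho(c)$.*

(d) *The map $a\mapsto V(a^2)$ is $\tau(1)$-Lipschitz, and $\tau(1)|c|\le\rho(c)+c^2/2$.*

*Proof.* Admissibility makes $\tau$ positive and $R$ finite. The formula for $\tau$ is concave on $t>0$, hence continuous. Substituting $c=\sqrt t\,w$ shows that $\tau(t)/\sqrt t$ is nondecreasing. This gives (a), with $U(t)\ge\frac12\tau(1)^2\log t$.

By the definitions, $R(a)\le t$ if and only if $a\le\tau(t)$. The expression in (3) has $t$-derivative $(\tau(t)^2-s)/(2t^2)$, so its minimizer is $\mathsf t(s)$. As a minimum of affine functions, $V$ is concave with the stated derivative. Since $R$ is convex and $\mathsf t=1$ near zero, $V'$ is locally Lipschitz.

Part (c) follows from $R(\sqrt s)\le\mathsf t(s)$. For (d), the derivative of $V(a^2)$ is $a/\mathsf t\le\tau(\mathsf t)/\mathsf t\le\tau(1)$. The last inequality of (d) is the definition of $\tau(1)$. ∎

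**Lemma A.2.** *Fix $B\ge1$ and $\zeta\in(0,1)$. Whp the following hold.*

(a) *For all $|J|\le Bk$, the singular values of $X_J$ are within $\sqrt{|J|/k}+\zeta$ of $1$. They are also at least a positive constant depending only on $B$.*

(b) *The singular values of $[X_S,\ \varepsilon/(\sigma\sqrt k)]$ are within $\zeta$ of $1$.*

(c) *For all $J\subseteq S^c$ with $|J|\le Bk$ and all $r\in\operatorname{span}(X_S,\varepsilon)$, we have $\|X_J^\top r\|\le(\sqrt{|J|/k}+\zeta)\|r\|$.*

(d) *For every $r\in\mathbb R^n$, at least $n$ features satisfy $|x_j^\top r|\ge(1-\zeta)\|r\|/\sqrt k$.*

*Proof.* We use the following bound (Davidson and Szarek, 2001, Theorem II.13). For an $a\times b$ matrix with $a\ge b$ and independent $N(0,1/n)$ entries, all singular values are within $\sqrt{b/n}+u$ of $\sqrt{a/n}$, except with probability at most $2e^{-nu^2/2}$. Since $k=o(n)$, part (b) follows.

For $i\le Bk$, the number of sets of at most $i$ features is at most

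$$
(ep/i)^i\le\exp(i\Lambda+o(n)). \tag{4}
$$

Taking $u=\sqrt{i/k}+\zeta/2$ gives $nu^2/2\ge i\Lambda+\zeta^2n/8$. A union bound proves the first claim of (a). The same argument proves (c), after conditioning on $(X_S,\varepsilon)$ and projecting $X_J$ onto their $O(k)$-dimensional span.

For a fixed unit vector $z$, the chi-square bound gives $\Pr(\|Xz\|\le2c)\le(2c\sqrt e)^n$. Choose $c$ with $2c\sqrt e<e^{-B}$. Take a union bound over the $e^{Bn/2+o(n)}$ supports and over a net of mesh $c/(2+\sqrt B)$ and size $e^{O(k)}$ on each unit sphere. Together with $\|X_J\|\le2+\sqrt B$, this gives the lower bound $c$ in (a).

Part (d) is a version of the standard inradius estimate for random polytopes (Litvak et al., 2005). For a fixed unit vector $r$, the number of features with $|x_j^\top r|\ge(1-\zeta/2)/\sqrt k$ is binomial. For large $n$ its mean is at least $N=ne^{\zeta\Lambda/2}$, so it falls below $N/2$ with probability at most $e^{-N/8}$. A net of the unit sphere with mesh $\sqrt{n/p}$ has size $e^{O(n\Lambda)}=e^{o(N)}$. Whp the count is therefore at least $N/2$ at every net point.

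Also $\|X\|\le3\sqrt{p/n}$ whp. Moving to the nearest net point then changes at most $36k/\zeta^2$ correlations by more than $\zeta/(2\sqrt k)$. Finally, $N/2-36k/\zeta^2\ge n$ for large $n$. ∎

We record one consequence. For fixed $a\in(0,1]$ and $C$, whp

$$
\|z\|_\infty\le a,\quad \|z\|_1\le Ck\qquad\Longrightarrow\qquad \sqrt k\,\|Xz\|\le\|z\|_1+3\sqrt{Ca}\,k. \tag{5}
$$

Indeed, $z$ is a convex combination of vectors with at most $N=\lceil\|z\|_1/a\rceil$ nonzero entries, all equal to $\pm a$. Part (a) gives $\|Xz\|\le a\sqrt N(2+\sqrt{N/k})$, which implies (5).

### A.2 The Cost of Fitting Noise

Write $s(\beta)=\sigma^2+\|\beta_S-\beta^*\|^2/k$.

**Lemma A.3.** *Fix $C,\xi>0$. Whp every $\beta$ with $\|\beta\|_1\le Ck$ and $\|\beta\|^2\le Ck$ satisfies*

$$
kV\Big(\frac{\|y-X\beta\|^2}{k}\Big)+\sum_{j\notin S}\rho(\beta_j)\ge kV(s(\beta))-\xi k. \tag{6}
$$

*Proof.* We choose small constants $a,\omega,\eta$, in that order.

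*Step 1: small coefficients and rounding.* Let $z$ consist of the null entries of $\beta$ with magnitude at most $a$. By Lemma A.1(d) and (5), deleting them changes the first term of (6) by at most

$$
\tau(1)\sqrt k\,\|Xz\|\le\sum_j\rho(z_j)+O(\sqrt a)k .
$$

At a cost of $O(\sqrt a)k$, we may therefore assume $z=0$. Then $\|\beta\|_0\le Bk$ for a constant $B=B(a)$.

Next round every entry toward zero to a multiple of $\omega$. The penalty does not increase. By Lemmas A.1(d) and A.2(a), both terms involving $V$ change by $O_B(\omega)k$. It remains to treat these grid vectors.

*Step 2: a constraint on every prefix.* Sort the nonzero null entries by decreasing magnitude, breaking ties by index. Split them into consecutive blocks $\beta^1,\dots,\beta^I$ of size $m=\lceil\eta k\rceil$, where the last may be smaller. Thus $I\le B/\eta+1$. Define

$$
r_0=y-X\beta_S,\qquad r_i=r_{i-1}-X\beta^i,\qquad s_i=\frac{\|r_i\|^2}k,\qquad N_i=\frac{\langle r_{i-1},X\beta^i\rangle^2}{s_{i-1}\|\beta^i\|^2}.
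$$

For a fixed $\beta$, each block uses columns independent of everything before it. Hence the variables $2\Lambda N_i$ are independent $\chi_1^2$, and

$$
\Pr\big(N_1+\dots+N_i>(1+\eta)im\big)\le\exp\big(-(1+\eta)im\Lambda+o(n)\big).
$$

This event depends on $\beta$ only through $\beta_S+\beta^1+\dots+\beta^i$. Each support carries $e^{O(k)}$ grid vectors, so by (4) there are at most $\exp(im\Lambda+o(n))$ such prefixes. Since $m\Lambda\ge\eta n/2$, whp every grid vector satisfies $N_1+\dots+N_i\le(1+\eta)im$ for all $i$. Summation by parts gives

$$
\sum_iA_iN_i\le(1+\eta)m\sum_iA_i\qquad\text{whenever }A_1\ge\dots\ge A_I\ge0. \tag{7}
$$

*Step 3: one block.* Lemma A.2(a) gives $\|X\beta^i\|^2\ge(1-3\sqrt\eta)\|\beta^i\|^2$. Therefore

$$
k(s_{i-1}-s_i)\le2\sqrt{s_{i-1}N_i}\,\|\beta^i\|-(1-3\sqrt\eta)\|\beta^i\|^2. \tag{8}
$$

Let $d_i=(s_{i-1}-s_i)_+$ and $w_i=\|\beta^i\|^2/m$. The $w_i$ are nonincreasing. Lemma A.1(c), applied with $c=\|\beta^i\|/\sqrt{N_i}$, yields

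$$
kV'(s_{i-1})d_i\le N_i\,g(mw_i/N_i)+2\sqrt\eta\,\|\beta^i\|^2 .
$$

By Lemma A.2(a,b), all $s_i$ are at most some $\bar s=O_B(1)$. By (8) and (7),

$$
\sum_id_i^2\le\frac{4\bar s}{k^2}\sum_iN_i\|\beta^i\|^2=O_B(\eta).
$$

Since $V$ is increasing and $V'$ is Lipschitz on $[0,\bar s]$, we obtain

$$
k\big(V(s_0)-V(s_I)\big)\le\sum_iN_i\,g(mw_i/N_i)+O_B(\sqrt\eta)k. \tag{9}
$$

*Step 4: concavity.* Let $g'$ be the right derivative of $g$, and put $A_i=g(w_i)-w_ig'(w_i)$. These tangent intercepts are nonnegative and nonincreasing in $i$. The tangent inequality and (7) give

$$
\sum_iN_i\,g(mw_i/N_i)\le\sum_i\big(A_iN_i+mw_ig'(w_i)\big)\le(1+\eta)m\sum_ig(w_i). \tag{10}
$$

Write $g(v)=\ell v+g_0(v)$, where $\ell=\lim_{v\to\infty}g(v)/v$. The function $g_0$ is nonnegative and nondecreasing, with $g_0(v)=o(v)$. Each of the $m$ squared entries in block $i<I$ is at least $w_{i+1}$. Hence

$$
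m\sum_ig(w_i)\le\sum_{j\notin S}\rho(\beta_j)+m\,g_0(Ck/m). \tag{11}
$$

The last term is $(\eta g_0(C/\eta)+o(1))k$, and $\eta g_0(C/\eta)\to0$ as $\eta\to0$. Also $\sum_j\rho(\beta_j)=O_B(k)$, because $\rho(c)\le\rho(1)(1+c^2)$.

Finally, $s_I=\|y-X\beta\|^2/k$, and Lemma A.2(b) gives $s_0=s(\beta)+o(1)$ uniformly. Combining (9)–(11) proves (6). ∎

### A.3 Proof of Theorem 2.1

Consider vectors with $P(\beta)\le C'k$ for a fixed $C'$. By admissibility, only $O(k)$ entries exceed $1$ in magnitude, and the other entries have $\ell_1$ norm $O(k)$. By (5), the small entries contribute $O(\sqrt k)$ to $X\beta$. Since $\|X\beta\|=O(\sqrt k)$, the lower bound in Lemma A.2(a) shows that the large entries have $\ell_2$ norm $O(\sqrt k)$. Thus Lemma A.3 applies whp to all these vectors.

Put $t=\mathsf t(s(\beta))$, which is bounded. Using $V(s)\le s/2$, we obtain uniformly

$$
\begin{aligned}
P(\beta)&\ge\sum_{j\in S}\rho(\beta_j)+kV(s(\beta))-o(k)\\
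&=\sum_{j\in S}\Big[\rho(\beta_j)+\frac{(\beta_j-\beta_j^*)^2}{2t}\Big]+\frac{k\sigma^2}{2t}+kU(t)-o(k).
\end{aligned} \tag{12}
$$

Each bracket is at least $e_t(\beta_j^*)$. By joint continuity, $k^{-1}\sum_{j\in S}e_t(\beta_j^*)\to\int e_t\,d\pi$ uniformly for bounded $t$. Taking $C'>\mathcal P$ gives $P^*\ge k\mathcal P-o(k)$.

For the upper bound, let $t$ minimize $\Phi$, and start Algorithm 1 at $\beta=T_t(\beta^*)$. By Lemma A.2(b), its residual level is $s(\beta)+o(1)$. Theorem 4.1, whose proof uses only Lemmas A.1 and A.2, and (3) give $P^*\le k(\Phi(t)+\xi)+o(k)$ for every $\xi>0$. ∎

### A.4 Proof of Theorem 2.2

Fenchel duality gives $D^*=\min_\beta\{f(\beta)+\sum_j\bar\rho(\beta_j)\}$. The function

$$
\bar\rho(\sqrt v)=\lambda_1\sqrt v+\inf_{0<z\le1}\{\lambda_0z+\lambda_2v/z\}
$$

is concave in $v$, and $\bar\rho(c)\ge\tau_D|c|$. So $\bar\rho$ is admissible. Its threshold function is $t\tau_D$, and Theorem 2.1 gives the limit.

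Let $\bar\Phi$ be the function minimized in $\mathcal D$. We have $e_t\ge\bar e_t$ and $\tau(u)>u\tau_D$. Hence $\Phi\ge\bar\Phi$, strictly for $t>1$. It follows that $\mathcal P=\mathcal D$ exactly when $\Phi(1)=\bar\Phi(1)$ and $t=1$ minimizes $\bar\Phi$.

The equality $e_1(b)=\bar e_1(b)$ holds exactly when $\rho$ and $\bar\rho$ agree at the unique minimizer $\bar T_1(b)$. This means $|b|\notin(\tau_D,\tau_D+c_D)$, and in that case $T_1(b)=\bar T_1(b)$. This gives the first condition.

The function $\bar\Phi$ is convex, since $(b-c)^2/t$ is jointly convex in $(c,t)$. Its derivative at $1$ is

$$
\tfrac12\Big(\tau_D^2-\sigma^2-\int(b-\bar T_1(b))^2d\pi\Big).
$$

Requiring this to be nonnegative gives the second condition. ∎

### A.5 Proof of Theorem 2.3

For $\hat\beta$, inequality (12) and the bounds that follow it are tight up to $o(k)$. By uniqueness, $\mathsf t(s(\hat\beta))\to t_*$. Moreover,

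$$
\sum_{j\in S}\Delta(\beta_j^*,\hat\beta_j)=o(k),\qquad\text{where }\ \Delta(b,c)=\rho(c)+\frac{(b-c)^2}{2t_*}-e_{t_*}(b).
$$

The function $\Delta$ is nonnegative and lower semicontinuous, and it grows quadratically in $c$. Away from $|b|=\tau(t_*)$, it vanishes only at $c=T_{t_*}(b)$, which is continuous in $b$ there. By compactness, for bounded $b$ and each $\zeta>0$,

$$
(c-T_{t_*}(b))^2\le\zeta+C_\zeta\Delta(b,c)+C\,\mathbf 1\big\{\big||b|-\tau(t_*)\big|<\zeta\big\},
$$

with $C$ independent of $\zeta$. Summing over $S$ and letting $\zeta\downarrow0$ proves the first claim. It also shows that $s(\hat\beta)$ converges to a constant $s_*$ with $\mathsf t(s_*)=t_*$.

Indicate the hyper-parameters by a subscript $\lambda$. Tightness of (12) says that

$$
f(\hat\beta)+\sum_{j\notin S}\rho_\lambda(\hat\beta_j)=kV_\lambda(s_*)+o(k).
$$

For any fixed nearby $\lambda'$, Lemma A.3 gives the same relation with "$\ge$". Subtracting,

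$$
\frac1k\sum_{j\notin S}(\rho_{\lambda'}-\rho_\lambda)(\hat\beta_j)\ge V_{\lambda'}(s_*)-V_\lambda(s_*)-o(1).
$$

Perturb $\lambda_0$, and then $\lambda_2$, in both directions. The minimizer in (3) is unique, so the envelope theorem identifies the two limits as $\partial_{\lambda_0}U(t_*)$ and $\partial_{\lambda_2}U(t_*)$. The formulas follow from $\partial_{\lambda_0}\tau(u)=u/c_u$ and $\partial_{\lambda_2}\tau(u)=uc_u$. ∎

## Appendix B: Algorithm Analysis

### B.1 Proof of Theorem 4.1

An accepted step lowers $f$ by more than $h\rho(\delta)$. There are therefore at most $C/(2\delta\rho(\delta))$ accepted steps. Throughout, the support has size $O(k)=o(n)$ and the residual level $s$ is at most $C$.

By Lemma A.2(d), every selected feature has correlation at least $(1-\delta)\sqrt s$ in magnitude. By Lemma A.2(a), $\|Xd\|^2\le(1+2\sqrt\delta)^2h$. The best ratio in Step 2 is thus at least $R_\delta(\sqrt s)$, where

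$$
R_\delta(a)=\max_{c\in\mathcal G}\frac{(1-\delta)ac-(1+2\sqrt\delta)^2c^2/2}{\rho(c)}.
$$

As $\delta\to0$, these nondecreasing functions converge pointwise to the continuous function $R$. The convergence is therefore uniform on $[0,\sqrt C]$. Given $\zeta>0$, a small $\delta$ ensures

$$
\max\{1,R_\delta(\sqrt s)\}\ge(1-\zeta)\mathsf t(s)\qquad\text{for all }s\le C.
$$

An accepted step from level $s$ to level $s'$ then has ratio at least $(1-\zeta)\mathsf t(s)$. By concavity,

$$
k\big(V(s)-V(s')\big)\ge\frac{k(s-s')}{2\mathsf t(s)}\ge(1-\zeta)h\rho(c).
$$

At termination, $(1-\zeta)\mathsf t(s)\le1$, so $V(s)\ge sV'(s)\ge(1-\zeta)s/2$. Summing over the steps, the final loss plus the added penalty is at most $kV(s_0)/(1-\zeta)$, where $s_0$ is the initial level. Since $V(s_0)\le C/2$, a small $\zeta$ completes the proof. ∎

### B.2 Proof of Theorem 4.2

*Detection.* Fix $\delta$, and let $\mathcal A_i,\tilde\beta^i$ be the state after $i$ passes. Let $\theta_0$ bound all $(\beta_j^*)^2$, and put $\theta_{i+1}=(1+2\delta)^2M(\theta_i)$. We prove by induction that:

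1. $|\mathcal A_i\setminus S|=o(k)$;
2. $\|\tilde\beta^i-\beta^*_{\mathcal A_i}\|^2=o(k)$;
3. $\mathcal A_i$ contains all but $o(k)$ of the features with $(\beta_j^*)^2>\theta_i$.

These hold for $i=0$. Assume them for $i$, and set $r=y-X\tilde\beta^i$. By Lemma A.2(a), $r$ is within $o(\sqrt k)$ of $\varepsilon+X\beta^*_{\mathcal A_i^c}$. Lemma A.2(b) gives

$$
\sum_{j\in S\setminus\mathcal A_i}(x_j^\top r-\beta_j^*)^2=o(k),\qquad
\sigma^2-o(1)\le\frac{\|r\|^2}k\le M(\theta_i)+o(1). \tag{13}
$$

The upper bound uses the third hypothesis and upper semicontinuity of $b^2\mathbf 1\{b^2\le\theta_i\}$.

For fixed $\eta>0$, Lemma A.2(a,c) gives $\|X_J^\top r\|\le(\sqrt\eta+o(1))\|r\|$ for all null sets with $|J|\le\lceil\eta k\rceil$. If $\lceil\eta k\rceil$ null features passed the threshold, this norm would exceed $(1+\delta)\sqrt\eta\,\|r\|$. So fewer pass, and their new coefficients have squared norm $O(\eta k)$. Since $\eta$ is arbitrary, this and (13) prove the first two claims for $i+1$. The third follows from (13), because the threshold is at most $(1+\delta)\sqrt{M(\theta_i)}+o(1)$.

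Fix $\theta>\theta_\star$. We have $M(s)<s$ for all $s>\theta_\star$, since otherwise monotonicity and boundedness would give a larger fixed point. As $M$ is upper semicontinuous and bounded, $\sup_{s\ge\theta}M(s)/s<1$. For small $\delta$, some $i\le1/\delta$ therefore has $\theta_i\le\theta$. The final active set $\mathcal A$ then misses only $o(k)$ features with $(\beta_j^*)^2>\theta$.

*Objective value.* Let $\beta=T_t(\tilde\beta)$ for a grid value $t$. Its null part has norm $o(\sqrt k)$. By Lemma A.2(a,b) and the second claim,

$$
\|y-X\beta\|^2=k\sigma^2+\|\beta^*_{\mathcal A^c}\|^2+\|\tilde\beta-\beta\|^2+o(k).
$$

The hypotheses of Theorem 4.1 thus hold with $C$ independent of $\delta$ and $t$. By (3),

$$
\sum_j\rho(\beta_j)+kV\Big(\frac{\|y-X\beta\|^2}k\Big)
\le\sum_{j\in\mathcal A}e_t(\tilde\beta_j)+\frac{k\sigma^2+\|\beta^*_{\mathcal A^c}\|^2}{2t}+kU(t)+o(k).
$$

We have $|e_t(b)-e_t(b')|\le|b-b'|(|b|+|b'|)$, so replacing $\tilde\beta_j$ by $\beta_j^*$ costs $o(k)$. Since $e_t(b)\le b^2/(2t)$, the integrand defining $\Phi_\theta$ is upper semicontinuous, and the right side is at most $k\Phi_\theta(t)+o(k)$.

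Choose $\theta$ close to $\theta_\star$, and $\delta$ small enough that a grid value $t$ is close to a minimizer of $\Phi_{\theta_\star}$. Dominated convergence and Theorem 4.1 give the stated bound. There are $O(1)$ passes in total, each costing $O(np)$.

*A single fixed point.* Let $t$ minimize $\Phi$, and put $s=\sigma^2+\int(b-T_t(b))^2d\pi$. For $t'\ge t$,

$$
\Phi(t')\le\int\rho(T_t(b))\,d\pi+\frac{s}{2t'}+U(t'),
$$

with equality at $t'=t$. The derivative of the right side at $t$ must be nonnegative. Hence $\tau(t)^2\ge s\ge M(\tau(t)^2)$.

The nondecreasing function $M$ therefore maps $[0,\tau(t)^2]$ into itself and has a fixed point there. If the fixed point is unique, then $\theta_\star\le\tau(t)^2$. Thus $e_t(b)=b^2/(2t)$ whenever $b^2\le\theta_\star$, and $\Phi_{\theta_\star}(t)=\Phi(t)=\mathcal P$. ∎

### B.3 Proof of Theorem 4.3

Increasing $\theta$ slightly preserves the hypothesis and strengthens the conclusion. We may therefore assume $\pi\{b^2=\theta\}=0$. Call a signal feature *weak* if its squared coefficient is at most $\theta$. Let $w$ be $\varepsilon$ plus the contribution of all weak features to $y$. Then

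$$
w\sim N\big(0,\tfrac knM_nI\big),\qquad M_n\to M(\theta).
$$

We first show that, for each small $\eta>0$, whp fewer than $\eta k$ weak features are activated.

*Deleting unused features.* Label the signal coefficients before assigning their random positions. Fix a set $J$ of weak labels with $\eta k\le|J|\le2\eta k$. Run the method with the same $y$ and seed, but with all other weak features barred from selection. Let $E_J$ be the event that this run activates all of $J$.

Suppose the original run activates at least $\eta k$ weak features. Let $J$ be those active at the first step where this happens. Since the order is $o(k)$, we have $|J|\le2\eta k$. Barring features that have not yet been selected changes none of the winning sets up to that step. Hence $E_J$ occurs.

*A reference law.* Let $\mathbb P$ be the joint law of the positions, the seed, the unbarred columns and $w$. These determine $E_J$. Let $\mathbb Q$ be the same law with $X_J$ replaced by independent Gaussian columns.

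Condition on the positions of the signal labels outside $J$. Under $\mathbb Q$, the run is then independent of the positions of $J$, which are uniform among the remaining indices. Therefore

$$
\mathbb Q(E_J)\le\Big(\frac W{p-|S|}\Big)^{|J|}\le\exp\big(-(1-\nu-o(1))|J|\Lambda\big).
$$

*Change of measure.* Under $\mathbb P$, the matrix $X_J$ depends on the other variables only through the correlation of $X\beta_J^*$ with $w$. In each row this correlation $q$ satisfies

$$
q^2=\frac{\|\beta_J^*\|^2}{kM_n}\le\frac{|J|\theta}{kM_n}=O(\eta).
$$

Thus $L=d\mathbb P/d\mathbb Q$ is a product of $n$ bivariate normal density ratios. For $0<\gamma\le1$, Gaussian integration gives

$$
\mathbb E_{\mathbb Q}L^{1+\gamma}=\big[(1-q^2)^\gamma(1-\gamma^2q^2)\big]^{-n/2}
\le\exp\Big(\frac{\gamma(1+\gamma)nq^2}{2(1-q^2)}\Big).
$$

Hölder's inequality and $n=2k\Lambda$ now yield

$$
\log\mathbb P(E_J)\le\frac{\gamma|J|\Lambda}{1+\gamma}\Big[\frac{(1+\gamma)\theta}{(1-q^2)M_n}-(1-\nu)+o(1)\Big].
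$$

For small $\gamma$ and $\eta$, the bracket is at most a negative constant. Hence $\mathbb P(E_J)\le e^{-\Omega(n)}$. There are at most $2^{|S|}=e^{o(n)}$ choices of $J$, which proves the claim.

*Objective value.* We may assume $P(\hat\beta)\le k\mathcal P_\theta$, so (12) applies. Every inactive weak feature contributes exactly $(\beta_j^*)^2/(2t)$ to it, and every other signal feature contributes at least $e_t(\beta_j^*)$. Consequently,

$$
P(\hat\beta)\ge k\mathcal P_\theta-\eta k\theta/2-o(k).
$$

Taking $\eta$ small proves the first assertion.

*Regular parameters.* If $\theta<\theta_\star$ and $M(\theta)>\theta$, then

$$
0\le\mathcal P_{\rm inc}-\mathcal P_\theta\le\tfrac12\big(M(\theta_\star)-M(\theta)\big)<\tfrac12(\theta_\star-\theta).
$$

Under regularity, choose such a $\theta$ close to $\theta_\star$, and then choose $0<\nu<1-\theta/M(\theta)$. This proves the second assertion.

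If regularity fails at $\sigma$, there is $\theta_-<\theta_\star$ with $M(s)\le s$ for every $s>\theta_-$. At any smaller noise level, the largest fixed point is then at most $\theta_-$. So the nondecreasing function $\sigma\mapsto\theta_\star$ jumps at $\sigma$, which can happen only countably often. ∎
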